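# A short proof of the consistency of Gaussian kernel PC scores in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama, Yata and Aoshima (2021) determined the limits of the Gaussian kernel principal component (PC) scores for two populations when the dimension diverges and the sample size is fixed. We give a short, self-contained proof of both assertions of their theorem. On centered unit vectors, the quadratic form of the approximating Gram matrix depends only on the coordinates of the first class. One application of the Cauchy–Schwarz inequality then replaces the diagonalization of that matrix and the perturbation of its eigenspaces. One of the original assumptions is not needed.

*AMS subject classifications:* primary 62H25; secondary 62H30

*Keywords:* Clustering, HDLSS, Kernel PCA, PC score, Rayleigh quotient

## 1. Introduction

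Distances between high-dimension, low-sample-size (HDLSS) observations are often nearly deterministic. Hall et al. [2] described this geometry, and El Karoui [1] used it to approximate kernel matrices. Yan and Sarkar [8] combined such an approximation with the Davis–Kahan theorem to study kernel clustering of isotropic sub-Gaussian mixtures. For a fixed sample size, Yata and Aoshima [9] obtained the limits of linear PC scores in mixture models. Nakayama et al. [4] obtained the corresponding limits for the kernel principal component analysis (KPCA) of Schölkopf et al. [5]. Their main result, Theorem 2 of [4], shows that the Gaussian kernel can separate two populations even when the means coincide. We know of no other proof of that theorem, and our purpose is to give a simpler one.

Let $\Pi_1$ and $\Pi_2$ be $d$-variate populations with means $\mu_i$ and covariance matrices $\Sigma_i$, labeled so that $\mathrm{tr}(\Sigma_1)\le \mathrm{tr}(\Sigma_2)$. We observe independent vectors
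$$x_1,\dots,x_{n_1}\in\Pi_1,\qquad x_{n_1+1},\dots,x_n\in\Pi_2,$$
where $n=n_1+n_2$ and $n_1,n_2\ge1$. For a nonrandom $\gamma>0$, which may depend on $d$, put
$$K=\big(\exp(-\|x_j-x_{j'}\|^2/\gamma)\big)_{j,j'},\qquad P_n=I_n-n^{-1}1_n1_n^\top,\qquad K_0=P_nKP_n .$$

Let $H=\{u\in\mathbb R^n:1_n^\top u=0\}$. Let $\hat u_1,\dots,\hat u_{n-1}$ be an orthonormal basis of $H$ consisting of eigenvectors of $K_0$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$. Thus $\hat u_i$ maximizes $u^\top Ku$ over the unit vectors of $H$ orthogonal to $\hat u_1,\dots,\hat u_{i-1}$. The PC scores are $s_{ij}=\sqrt n\,\hat u_{ij}$.

Put $r=n^{-1}(n_21_{n_1}^\top,-n_11_{n_2}^\top)^\top$. Then $r\in H$, $\|r\|^2=n_1n_2/n$, and
$$r^\top u=\sum_{j\le n_1}u_j\qquad\text{for }u\in H.$$
The sign convention of [4], $(1_{n_1}^\top,-1_{n_2}^\top)\hat u_1\ge0$, therefore reads $r^\top\hat u_1\ge0$, and we adopt it.

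Section 2 derives the identity on which the proof rests. Section 3 states the theorem and compares the two proofs. Appendix A records two by-products. The whole proof of the theorem consists of Section 2 and the first two proofs in Appendix B, and it uses no result of the papers cited. Except in Proposition 2, limits are taken as $d\to\infty$ with $n_1$ and $n_2$ fixed.

## 2. Motivation of the proof

### 2.1. An approximating Gram matrix

As in [4], write $\Delta_\mu=\|\mu_1-\mu_2\|^2$, $\Delta_\Sigma=\mathrm{tr}(\Sigma_2)-\mathrm{tr}(\Sigma_1)$ and
$$\kappa_\mu=e^{-\Delta_\mu/\gamma},\qquad \kappa_\Sigma=e^{-\Delta_\Sigma/\gamma},\qquad \Delta_\kappa=1+\kappa_\Sigma^2-2\kappa_\mu\kappa_\Sigma\in[0,2].$$
The conditions of the theorem presuppose $\Delta_\kappa>0$, which we assume throughout.

Let $M$ be the matrix obtained from $K$ by replacing each squared distance by its expectation. Its diagonal entries are $1$. Its other entries are
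$$a=e^{-2\mathrm{tr}(\Sigma_1)/\gamma},\qquad b=a\kappa_\Sigma^2,\qquad c=a\kappa_\mu\kappa_\Sigma$$
within the first class, within the second class and between the classes, respectively. If $n_2=1$, then $b$ does not occur in $M$, and we set $b=a$ instead. Put
$$\Delta=a+b-2c,\qquad \alpha=(a-b)/\Delta .$$
Then $\Delta\ge a\Delta_\kappa>0$. Also, $\alpha=(1-\kappa_\Sigma^2)/\Delta_\kappa\ge0$ if $n_2\ge2$, and $\alpha=0$ if $n_2=1$.

### 2.2. Eliminating the second class

Take a unit vector $u\in H$, and let $S=\sum_{j\le n_1}u_j$ and $T=\sum_{j\le n_1}u_j^2$. The corresponding sums over the second class are $-S$ and $1-T$. Hence
$$u^\top Mu=1+a(S^2-T)+b(S^2-1+T)-2cS^2=1-b+\Delta\,Q(u),\tag{1}$$
where
$$Q(u)=S^2-\alpha T=(r^\top u)^2-\alpha\sum_{j\le n_1}u_j^2 .$$

Let $\varepsilon=\|K-M\|_F/\Delta$, where $\|\cdot\|_F$ is the Frobenius norm. Since $|u^\top(K-M)u|\le\Delta\varepsilon$, identity (1) shows that for all unit vectors $u,v\in H$,
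$$u^\top Ku\ge v^\top Kv\quad\Longrightarrow\quad Q(u)\ge Q(v)-2\varepsilon.\tag{2}$$
The first term of $Q$ rewards alignment with $r$, and the second penalizes mass on the first class. These two terms give the two assertions of the theorem.

## 3. Kernel PCA with the Gaussian kernel

### 3.1. Limits of the PC scores

The conditions below carry the labels they have in [4].

**(A-i)** $\mathrm{Var}(\|x-\mu_i\|^2\mid x\in\Pi_i)=O\{\mathrm{tr}(\Sigma_i^2)\}$ for $i\in\{1,2\}$.

**(A-vi)** $\mathrm{tr}(\Sigma_i^2)+(\mu_1-\mu_2)^\top\Sigma_i(\mu_1-\mu_2)=o(\gamma^2\Delta_\kappa^2)$ for $i\in\{1,2\}$.

They enter only through the following second-moment estimate.

**Lemma 1.** *Under (A-i) and (A-vi), $\varepsilon=o_P(1)$.*

The other two conditions concern $\alpha$.

**(A-vii)** $\displaystyle\limsup_{d\to\infty}\frac{1-\kappa_\Sigma^2}{n_1\Delta_\kappa}<1$ if $n_2\ge2$.

**(A-viii)** $\displaystyle\liminf_{d\to\infty}\frac{1-\kappa_\Sigma^2}{\Delta_\kappa}>0$.

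**Theorem 1** (cf. [4, Theorem 2]). *Under (A-i), (A-vi) and (A-vii),*
$$s_{1j}=\begin{cases}\sqrt{n_2/n_1}+o_P(1),& j\in\{1,\dots,n_1\},\\ -\sqrt{n_1/n_2}+o_P(1),& j\in\{n_1+1,\dots,n\}.\end{cases}\tag{3}$$
*If moreover $n_2\ge2$ and (A-viii) holds, then for every $i\in\{2,\dots,n_2\}$,*
$$\sum_{j'=n_1+1}^n\frac{s_{ij'}^2}{n}=1+o_P(1),\qquad s_{ij}=o_P(1),\quad j\in\{1,\dots,n_1\}.\tag{4}$$

**Remark 1.** Theorem 2 of [4] has the same conclusions but also assumes (A-v), namely $\Delta_\mu+\Delta_\Sigma=O(\gamma)$. This is not implied by the other conditions. For example, Gaussian populations with $\Sigma_1=\Sigma_2=I_d$, $\Delta_\mu=d$ and $\gamma=d^{3/4}$ satisfy (A-i), (A-vi) and (A-vii), but not (A-v). We also do not use the standing assumptions of [4] on $\|\mu_i\|^2/d$ and $\mathrm{tr}(\Sigma_i)/d$.

### 3.2. Relation to the earlier proof

Lemma 1 is in substance the estimate (B.3)–(B.4) of [4], and estimates of this kind go back to [1, 2]. The simplification lies in the passage from that estimate to the scores. In [4], with the equation numbers of that paper, the passage has four steps.

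1. The block approximation is doubly centered, in (B.5).
2. The resulting matrix is diagonalized using $n_2-1$ auxiliary orthonormal vectors, in (5) and (12), and its eigenvalues are ordered as in (7).
3. Its leading eigenvector and its next eigenspace, of dimension $n_2-1$, are transferred to $K_0$, following the argument given for the linear kernel.
4. A separate maximization handles $n_2=1$.

Here we neither compute the centered approximating matrix nor find its eigenvalues or eigenspaces. The case $n_2=1$ is simply the case $\alpha=0$.

The proof in [4] also evaluates a Rayleigh quotient. It splits off the constant $1-a$, which leaves a positive term on the second class that is then diagonalized. Identity (1) splits off $1-b$ and leaves a negative term on the first class. The Cauchy–Schwarz inequality bounds this term in the direction needed for (3), and its equality case supplies the test vectors for both (3) and (4).

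The remaining devices are standard. Comparing an objective at its empirical maximizer and at the target is common in PCA; see, for example, Vu and Lei [7]. Choosing a test vector by counting dimensions is the usual step in the proof of the Courant–Fischer theorem [3, Section 4.2].

## 4. Conclusion

The limits of the Gaussian kernel PC scores follow from a variance bound for one squared distance, identity (1) and the Cauchy–Schwarz inequality. The argument bounds the angle between $\hat u_1$ and $r$ by a multiple of $\varepsilon^{1/2}$. Eigenvector perturbation theory [6] would give a multiple of $\varepsilon$, but the theorem asserts no rate and does not need this refinement.

## Appendix A. The linear kernel and growing samples

The same proof gives Theorem 1 and Proposition 1 of [4].

**Proposition 1.** *Define the scores with the linear kernel $x_j^\top x_{j'}$. Assume (A-i) and $\mathrm{tr}(\Sigma_i^2)=o(\Delta_\mu^2)$ for $i\in\{1,2\}$, with $\Delta_\mu>0$. If $n_2\ge2$, assume also $\limsup\Delta_\Sigma/(n_1\Delta_\mu)<1$. Then (3) holds. If moreover $\liminf\Delta_\Sigma/\Delta_\mu>0$, then (4) holds for $i\in\{2,\dots,n_2\}$.*

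Remark 7 of [4] raises the question of angular consistency for the Gaussian kernel when $n$ also diverges. For classes of comparable size and $\gamma$ at least of the order of $\mathrm{tr}(\Sigma_1)$, no relation between $n$ and $d$ is needed.

**Proposition 2.** *Let $n\to\infty$ as $d\to\infty$, with $n_1/n$ and $n_2/n$ bounded away from zero. Assume (A-i), (A-vi), (A-vii) and $\mathrm{tr}(\Sigma_1)=O(\gamma)$. Then $\mathrm{Angle}(\hat u_1,r)=o_P(1)$ for the Gaussian kernel.*

## Appendix B. Proofs

**Proof of Lemma 1.** The diagonals of $K$ and $M$ agree. Fix $j\ne j'$ with $x_j\in\Pi_i$ and $x_{j'}\in\Pi_{i'}$. Put $y=x_j-\mu_i$, $y'=x_{j'}-\mu_{i'}$ and $m=\mu_i-\mu_{i'}$. Then $K_{jj'}=M_{jj'}e^{-Z/\gamma}$, where
$$
\begin{aligned}
Z&=\|x_j-x_{j'}\|^2-\mathrm E\|x_j-x_{j'}\|^2\\
&=\{\|y\|^2-\mathrm{tr}(\Sigma_i)\}+\{\|y'\|^2-\mathrm{tr}(\Sigma_{i'})\}-2y^\top y'+2m^\top(y-y').
\end{aligned}
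$$
The four terms have mean zero. By (A-i) and independence, their variances are
$$O\{\mathrm{tr}(\Sigma_i^2)\},\qquad O\{\mathrm{tr}(\Sigma_{i'}^2)\},\qquad 4\,\mathrm{tr}(\Sigma_i\Sigma_{i'}),\qquad 4m^\top(\Sigma_i+\Sigma_{i'})m.\tag{B.1}$$
As $2\,\mathrm{tr}(\Sigma_i\Sigma_{i'})\le\mathrm{tr}(\Sigma_i^2)+\mathrm{tr}(\Sigma_{i'}^2)$, condition (A-vi) gives $\mathrm E(Z^2)=o(\gamma^2\Delta_\kappa^2)$. Hence $Z/\gamma=o_P(\Delta_\kappa)$ by Chebyshev's inequality. Since $\Delta_\kappa\le2$ and $M_{jj'}\le a$,
$$|K_{jj'}-M_{jj'}|\le a\,|e^{-Z/\gamma}-1|=o_P(a\Delta_\kappa)=o_P(\Delta).$$
The number of entries is fixed, so $\varepsilon=o_P(1)$. ∎

**Proof of Theorem 1.** Put $\beta=1-\alpha/n_1$. By (A-vii), or because $\alpha=0$ when $n_2=1$, we have $\liminf\beta>0$. Take $d$ large enough that $\beta>0$.

The space $V=\{u\in H:u_1=\dots=u_{n_1}\}$ has dimension $n_2$ and contains $r$. The Cauchy–Schwarz inequality $S^2\le n_1T$ gives, for $u\in H$,
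$$Q(u)\le\beta\,(r^\top u)^2,\qquad\text{with equality if }u\in V.\tag{B.2}$$

Apply (2) with $u=\hat u_1$ and $v=r/\|r\|$. By (B.2),
$$\beta\,(r^\top\hat u_1)^2\ \ge\ Q(\hat u_1)\ \ge\ Q(v)-2\varepsilon\ =\ \beta\|r\|^2-2\varepsilon.\tag{B.3}$$
Since $r^\top\hat u_1\ge0$, Lemma 1 shows that the inner product of the unit vectors $\hat u_1$ and $r/\|r\|$ tends to $1$ in probability. Thus $\hat u_1=r/\|r\|+o_P(1)$, which is (3).

Now let $2\le i\le n_2$. As $\dim V>i-1$, there is a unit vector $v\in V$ orthogonal to $\hat u_1,\dots,\hat u_{i-1}$. We have $Q(v)\ge0$ by (B.2), so (2) gives $Q(\hat u_i)\ge-2\varepsilon$. Using this, then the orthonormality of $\hat u_1$ and $\hat u_i$, and then (B.3), we get
$$\alpha\sum_{j\le n_1}\hat u_{ij}^2\ \le\ (r^\top\hat u_i)^2+2\varepsilon\ \le\ \|r\|^2-(r^\top\hat u_1)^2+2\varepsilon\ \le\ \frac{2\varepsilon}{\beta}+2\varepsilon .$$
By (A-viii), $\liminf\alpha>0$. Hence $\sum_{j\le n_1}\hat u_{ij}^2=o_P(1)$, which is (4) because $\|\hat u_i\|=1$. ∎

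**Remark 2.** Taking $\hat u_i$ in $H$ loses no generality. It is automatic when $\hat\lambda_i>0$. Since $1-b\ge a-b\ge0$, identity (1) at the test vectors above gives $\hat\lambda_1/\Delta\ge\beta\|r\|^2-\varepsilon$ and $\hat\lambda_i/\Delta\ge\alpha-\varepsilon$ for $2\le i\le n_2$. So every eigenvalue involved in Theorem 1 is positive with probability tending to one.

**Proof of Proposition 1.** The matrix with entries $1-\|x_j-x_{j'}\|^2/2$ has the same centered version as the linear Gram matrix. Use it as $K$, and let $M=\mathrm E(K)$. Then (1) and (2) hold with
$$a=1-\mathrm{tr}(\Sigma_1),\qquad b=1-\mathrm{tr}(\Sigma_2),\qquad c=1-\{\mathrm{tr}(\Sigma_1)+\mathrm{tr}(\Sigma_2)+\Delta_\mu\}/2,$$
where again $b=a$ if $n_2=1$. Here $\Delta\ge\Delta_\mu$, and $\alpha=\Delta_\Sigma/\Delta_\mu$ if $n_2\ge2$.

Since $m^\top\Sigma_im\le\Delta_\mu\,\mathrm{tr}(\Sigma_i^2)^{1/2}$, all the variances in (B.1) are $o(\Delta_\mu^2)$. Therefore $K_{jj'}-M_{jj'}=-Z/2=o_P(\Delta)$, so $\varepsilon=o_P(1)$. The proof of Theorem 1 now applies unchanged. ∎

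**Proof of Proposition 2.** We estimate $K-M$ as in [1, Theorem 2.1]. The function $e^{-t}$ is $1$-Lipschitz on $[0,\infty)$, so $|K_{jj'}-M_{jj'}|\le|Z|/\gamma$. The variances in (B.1) depend only on the classes of $j$ and $j'$. Hence $\mathrm E\|K-M\|_F^2=o(n^2\Delta_\kappa^2)$.

Because $\mathrm{tr}(\Sigma_1)=O(\gamma)$, the number $a$ is bounded away from zero, and so $\varepsilon=o_P(n)$. Inequality (B.3) holds for every $n$ and yields
$$\sin^2\mathrm{Angle}(\hat u_1,r)\le\frac{2\varepsilon}{\beta\|r\|^2}=\frac{2n\varepsilon}{\beta n_1n_2}=o_P(1).$$
Together with $r^\top\hat u_1\ge0$, this proves the claim. ∎
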